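# The tensor train rank of the dynamics controls the average error of a linear-cost nonlinear filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor train (TT) methods for nonlinear filtering rely on the unknown conditional density having low rank. We show that, for local estimates, low rank of the dynamics is enough. Consider a Markov chain on a grid of $N^d$ points, observed through bounded coordinatewise sensors in independent Gaussian noise. Suppose that its transition matrices are within $1/(\ell\log N)$, in row-wise $L^1$ norm, of matrices of TT-rank $r$. We construct an offline/online filter whose cost per observation is linear in $d$ and exponential in a block size $\ell$. Its excess mean square error for the sensor values, averaged over a block and over any $\ell\log N$ or more consecutive observations, is $O(\log(2r)\sqrt{\log\ell/\ell})$. For a fixed injective sensor the same rate holds for the state. No locality, weak coupling, mixing or stationarity is assumed. A bound with a slower rate holds for diffusions on a torus with low-rank drift and summable derivatives, observed at discrete times. The main tools are a product majorant for low-rank transition matrices and a reverse logarithmic Sobolev inequality for Gaussian mixtures. We also give a nearly matching lower bound for block-local estimators in terms of the rank across the block boundary. If learning parity with noise is hard, the full density cannot be approximated in polynomial time even for time-dependent dynamics of rank two.

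## 1. Introduction

The aim of nonlinear filtering (NLF) is to estimate a hidden state from noisy data as the data arrive. We consider a Markov signal $x_j=(x_{j,1},\dots,x_{j,d})$ and observations

$$
y_{j,k}=h_k(x_{j,k})+w_{j,k},\qquad j\ge1,\quad 1\le k\le d. \tag{1}
$$

The $w_{j,k}$ are independent standard Gaussian vectors in $\mathbb R^m$, independent of the signal. The main examples are sampled diffusions and their grid discretizations.

The standard particle filter can need exponentially many particles as $d$ grows [25]. A different approach is the algorithm of Yau and Yau [2], which solves a forward Kolmogorov equation (FKE) offline and assimilates each observation online by an exponential transformation.

Li, Wang, Yau and Zhang [1] implemented this algorithm in the quantized TT-format. Their complexity bound involves the rank of the propagator, which can be inspected offline, and the rank of the conditional density, which is not known before the data arrive. The bound also contains a term proportional to $N^d$, and their error estimate grows exponentially with the number of observations. They name higher dimensions and time-dependent coefficients as directions for further work.

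The quantities compared in the experiments of [1] are conditional means. This suggests a question: does a low-rank propagator suffice to compute them, whatever the rank of the density?

In this paper we show that it does, on average over coordinates and time. In the offline stage we turn the TT cores of each block of $\ell$ coordinates into a Markov matrix on that block. In the online stage we run the Yau–Yau recursion with these matrices. Suppose the propagator is approximated to row-wise $L^1$ accuracy $\delta$ with TT-rank $r$. Then the excess mean square error for bounded sensor values, averaged over any block and any $T$ consecutive observations, is at most

$$
C\sqrt{\frac{\log \ell}{\ell}}\,\Big(\log(2r)+(\delta+T^{-1})\,\ell\log N\Big).
$$

The constant depends only on $m$ and the bound on the sensors. The dynamics may be nonlocal, deterministic or time-dependent, and the cores may have negative entries. The accuracy required offline depends neither on $d$ nor on how long the filter runs. We also treat local joint laws of the sensor values, and hence of the state when the sensor is injective. For diffusions on a torus we obtain a bound that includes the discretization error.

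The cost is exponential in a power of the inverse accuracy, so these are results on complexity rather than a practical replacement for [1]. Observations recorded continuously in time are not treated.

Section 2 gives the models and reviews earlier work. Section 3 constructs the majorant, Section 4 describes the algorithm, and Section 5 proves convergence. Section 6 contains examples and lower bounds, and Section 7 concludes.

## 2. Basic results on NLF problems

Let $P_j$ be the transition kernel from $x_{j-1}$ to $x_j$. The initial law is arbitrary. The optimal filter $\pi_j$ is the law of $x_j$ given $\mathcal Y_j=\sigma(y_1,\dots,y_j)$. It satisfies

$$
\pi_j(dx)\ \propto\ \exp\big(h(x)\cdot y_j-\tfrac12|h(x)|^2\big)\,(\pi_{j-1}P_j)(dx). \tag{2}
$$

This is the Yau–Yau recursion with the potential $-\frac12|h|^2$ moved from the propagator into the exponential factor. We study two models.

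**Model A.** Each coordinate takes values in a grid $\Gamma$ of $N\ge2$ points, and the $P_j$ are arbitrary stochastic matrices. Any conservative, positivity-preserving difference scheme for the FKE gives such a model. The data are generated by this chain, and $\pi_j$ is its exact filter.

**Model B.** Each coordinate takes values in a circle of length $L$. The signal solves $dx_t=f(x_t)\,dt+dv_t$, with $v$ a standard Brownian motion, and is observed at integer times. Here $\pi_j$ is the exact filter of the diffusion.

The method of [1] was developed further in [4], which removes the $N^d$ term for polyadic coefficients, and in [5], which treats correlated noise. Zhao and Cui [6] bound the accumulation of TT approximation errors in sequential estimation. The efficiency of these methods still depends on the ranks of the computed densities. A mean-field Yau–Yau filter for homogeneous interactions is given in [7].

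Filters that factor over blocks go back to Boyen and Koller [8]. Rebeschini and van Handel [9] proved bounds for them that are uniform in dimension and time, under a strong mixing assumption. Recent time-uniform results concern weakly coupled linear models [10] or require contraction [11].

Without mixing, the closest results are due to Rebeschini and van Handel [12] and to El Alaoui and Montanari [13]. The first paper uses entropy to prove stability for translation-invariant lattice models, for the filter in continuous time and for a modified filter in discrete time. The second shows that local algorithms are nearly optimal for static estimation on amenable graphs with side information. Both use the geometry of the interaction, which we replace by its rank. Telescoping relative entropy along a filter is a classical device [14], and it is used in [15] for prediction with short memory.

We write $D(\cdot\|\cdot)$ for relative entropy. We use its chain rule, convexity, lower semicontinuity and data processing inequality, as well as

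$$
\|p-q\|_1^2\le 2D(p\|q),\qquad E_p\,g\le D(p\|q)+\log E_q\,e^{g}. \tag{3}
$$

We also use Girsanov's theorem [21, Ch. 7] in the following form. Consider two equations with unit diffusion, the same initial point, and bounded nonanticipative drifts $u$ and $u'$. The relative entropy of their path laws is $\frac12E\int|u-u'|^2dt$, with the expectation taken under the first law.

## 3. Tensor trains and product majorants

A matrix $\widetilde P$ has TT-rank at most $r$ [3] if

$$
\widetilde P(x,x')=G_1(x_1,x_1')\cdots G_d(x_d,x_d'),
$$

where the cores $G_k(x_k,x_k')$ are real matrices with at most $r$ rows and columns.

Fix an interval $B$ of $\ell$ coordinates, called a block. Write $x=(a,b)$ with $a=x_B$ and $b=x_{B^c}$. We say that $\widetilde P$ has *block rank* at most $R$ if

$$
\widetilde P\big((a,b),(a',b')\big)=\sum_{\alpha=1}^R V_\alpha(a,a')\,V'_\alpha(b,b'). \tag{4}
$$

TT-rank $r$ implies block rank at most $r^2$: take the $V_\alpha$ to be the entries of $\prod_{k\in B}G_k$. Merging the binary cores of a quantized TT gives a TT of no larger rank.

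Similarly, a drift $f$ has block rank at most $\rho$ if each of the two families of maps

$$
\{f_B(\cdot,b)\}_b,\qquad \{f_{B^c}(a,\cdot)\}_a
$$

lies in a linear space of dimension at most $\rho$. This holds with $\rho=r^2$ if $\sum_k\theta_kf_k(x)$ has TT-rank $r$ in the variables $(x_k,\theta_k)$.

The factors in (4) can change sign, so they have no direct probabilistic meaning. We replace them by a nonnegative envelope. For a linear space $V$ of functions on a finite set, define

$$
\sigma_V(e)=\max\{v(e):\ v\in V,\ \|v\|_1\le1\}. \tag{5}
$$

These numbers are sensitivities in the sense of [19], and they are related to Shtarkov's normalized maximum likelihood [20]. The next lemma is standard.

**Lemma 3.1.** *We have $|v(e)|\le\sigma_V(e)\|v\|_1$ for all $v\in V$, and $\sum_e\sigma_V(e)\le\dim V$.*

*Proof.* The first claim follows from the definition. For the second, choose a basis of unit vectors $v_\alpha$ whose determinant has maximal absolute value. By Cramer's rule, every $v$ in the unit ball has coefficients in $[-1,1]$ in this basis. Hence $\sigma_V\le\sum_\alpha|v_\alpha|$. ∎

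Let $\sigma_a$ be the envelope (5) of $\operatorname{span}_\alpha V_\alpha(a,\cdot)$, and let $\sigma'_b$ be that of $\operatorname{span}_\alpha V'_\alpha(b,\cdot)$. Each has total mass at most $R$.

**Proposition 3.2.** *For $x=(a,b)$ and $x'=(a',b')$,*

$$
|\widetilde P(x,x')|\le\sigma_a(a')\,\sigma'_b(b')\,\|\widetilde P(x,\cdot)\|_1 .
$$

*Proof.* Lemma 3.1 in the variable $a'$ gives $|\widetilde P(x,x')|\le\sigma_a(a')\sum_{a''}|\widetilde P(x,(a'',b'))|$. Apply the lemma in the variable $b'$ to each summand. ∎

Note that $\sigma_a$ does not depend on $b$, and $\sigma'_b$ does not depend on $a$. Thus a stochastic matrix of block rank $R$ is at most $R^2$ times the transition matrix of two independent chains, however strong the interaction is.

## 4. The algorithm and its implementation

We describe the algorithm for one block $B$ of size $\ell\ge2$.

### 4.1. The offline procedure

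In Model A, we start from an approximation $\widetilde P_j$ of $P_j$ of the form (4). We compute $\sigma_a$ by the linear programs (5) and set

$$
Q_j(a,a')=\frac{\sigma_a(a')+N^{-\ell}}{1+\|\sigma_a\|_1}. \tag{6}
$$

Only the cores inside $B$ are used. In this model we write $[a]=a$.

In Model B, let $\Gamma$ be a uniform grid of $N=\ell$ points, and let $[a]\in\Gamma^B$ be the grid point nearest to $a$. Suppose $|f_k|\le\Lambda$ for all $k$. Give the span of the fields $f_B(\cdot,b)$ the norm $\sup_a|\cdot|$, where $|\cdot|$ is Euclidean. By volume comparison, its ball of radius $\Lambda\sqrt\ell$ has a $1$-net $\mathcal D$ with

$$
|\mathcal D|\le(1+2\Lambda\sqrt\ell)^\rho .
$$

Put $J=\lceil\ell^{1/3}\rceil$ and $\tau=1/J$. For each $F\in\mathcal D$, solve the $\ell$-dimensional FKE of $da=F(a)\,dt+dv$ over time $\tau$. Let $S$ be the average of these transition kernels, and set

$$
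Q_j(\xi,\xi')=\tfrac12S^J\big(\xi,\{a:[a]=\xi'\}\big)+\tfrac12N^{-\ell},\qquad \xi,\xi'\in\Gamma^B. \tag{7}
$$

These matrices need not be computed exactly. Any stochastic matrix that is entrywise at least $Q_j/2$ gives the same results, since it adds at most $\log2$ to each entropy bound below.

### 4.2. The online procedure

Starting from any probability vector $U_0$ on $\Gamma^B$, we compute

$$
U_j^-=U_{j-1}Q_j,\qquad U_j(\xi)\ \propto\ \exp\big(h_B(\xi)\cdot y_{j,B}-\tfrac12|h_B(\xi)|^2\big)\,U_j^-(\xi), \tag{8}
$$

and normalize $U_j$ to mass one.

### 4.3. The complete algorithm

Let $d\ge\ell$, and split the coordinates into intervals with sizes between $\ell$ and $2\ell$.

1. **Offline.** Form (6) or (7) for each block, using its actual size. Do this once for each distinct transition kernel.
2. **Online.** When $y_j$ arrives, apply (8) in each block and read off the required statistics.

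The output is the product of the block vectors. It is a nonnegative tensor of TT-rank at most $N^\ell$, with rank one between blocks. One online step takes $O(dN^{4\ell})$ operations, where $N$ is the largest grid size used. No online rounding is needed. In Model A the offline work per kernel consists of $O(dN^{4\ell})$ linear programs of size polynomial in $r$ and $N^\ell$.

## 5. Convergence analysis

### 5.1. Assumptions and one-step estimates

Fix a block $B$ of size $\ell\ge2$.

**[Asm.1]** Each $h_k$ takes values in $[-H,H]^m$.

**[Asm.2]** (Model A) Each $\widetilde P_j$ has block rank at most $R$, where $R\ge1$, and

$$
E\,\|P_j(x_{j-1},\cdot)-\widetilde P_j(x_{j-1},\cdot)\|_1\le\delta .
$$

**[Asm.3]** (Model B) The drift is $C^2$ and has block rank at most $\rho$, where $\rho\ge1$. Each $|f_k|$ is at most $\Lambda$, and each $h_k$ is $\Lambda$-Lipschitz. All row sums and column sums of the matrix

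$$
W_{ik}=\sup|\partial_kf_i|+\sum_l\sup|\partial_k\partial_lf_i|
$$

are at most $\Lambda$.

By the Schur test, $W$ has operator norm at most $\Lambda$. Unless stated otherwise, $C$ depends only on $H$ and $m$, and in Model B also on $\Lambda$ and $L$.

Let $\overline P_j(x,\cdot)$ be the law of $([a'],b')$ when $(a',b')\sim P_j(x,\cdot)$. We say that the $Q_j$ have *defect at most $\Theta$* if there are Markov kernels $\nu_j$ on the outside coordinates such that, for all $j$,

$$
E\,D\Big(\overline P_j(x_{j-1},\cdot)\,\Big\|\,Q_j([a_{j-1}],\cdot)\otimes\nu_j(b_{j-1},\cdot)\Big)\le\Theta . \tag{9}
$$

The kernels $\nu_j$ appear only in the analysis.

**Proposition 5.1.** *Under Asm.2, the matrices (6) have defect at most $2\log(2R+2)+4\delta\ell\log N$.*

*Proof.* We drop the index $j$. Define

$$
\kappa_b(b')=N^{-\ell}\sum_{a,a'}P\big((a,b),(a',b')\big),\qquad \nu(b,b')=\frac{\sigma'_b(b')+\kappa_b(b')}{1+\|\sigma'_b\|_1}.
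$$

Fix $x=(a,b)$. Put $\mu=Q(a,\cdot)\otimes\nu(b,\cdot)$ and $\delta_x=\|P(x,\cdot)-\widetilde P(x,\cdot)\|_1$. Since $P(x,x')\le N^\ell\kappa_b(b')$, we have for all $x'$

$$
P(x,x')\le(R+1)^2N^{2\ell}\mu(x'). \tag{10}
$$

Suppose $\delta_x\le1$. Where $P(x,x')\le2|\widetilde P(x,x')|$, Proposition 3.2 gives $P(x,x')\le4(R+1)^2\mu(x')$. At all other points $P\le2|P-\widetilde P|$, so these points have $P(x,\cdot)$-mass at most $2\delta_x$. Using (10) on them, we obtain

$$
D\big(P(x,\cdot)\|\mu\big)\le2\log(2R+2)+4\delta_x\ell\log N .
$$

For $\delta_x>1$ this follows from (10) alone. Taking expectations completes the proof. ∎

**Proposition 5.2.** *Under Asm.3, the matrices (7) have defect at most $C\rho\,\ell^{1/3}\log\ell$.*

*Proof.* Fix the starting point $(a,b)$, and let $(a_t,b_t)$, $0\le t\le1$, be the signal lifted to $\mathbb R^d$.

*Step 1.* We show that, for $s\le t\le s+\tau$,

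$$
E|f_B(a_t,b_t)-f_B(a_t,b_s)|^2+E|f_{B^c}(a_t,b_t)-f_{B^c}(a_s,b_t)|^2\le C(\rho\tau+\ell\tau^2). \tag{11}
$$

Put $(\bar a,\bar b)=(a_s,b_s)+v_t-v_s$. This point differs from $(a_t,b_t)$ by at most $\Lambda\tau$ in each coordinate. We first replace $(a_t,b_t)$ by $(\bar a,\bar b)$ in (11).

In the first difference, each of the $\ell$ components changes by $O(\tau)$. In the second, replacing $a_t$ by $\bar a$ changes the vector by at most $\Lambda^2\tau\sqrt\ell$. Then replacing $b_t$ by $\bar b$ in both of its terms changes component $i$ by at most

$$
\Lambda\tau\sum_{k\in B}W_{ik}|\bar a_k-a_{s,k}|,
$$

by the bound on the mixed derivatives. All these changes have mean square norm $O(\ell\tau^2)$.

Given the past up to time $s$, the vectors $\bar a$ and $\bar b$ are independent. For the first difference we condition on $\bar a$ and put $G(u)=f_B(\bar a,b_s+u)$. For the second we condition on $\bar b$ and put $G(u)=f_{B^c}(a_s+u,\bar b)$.

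In both cases $G$ takes values in a subspace of dimension at most $\rho$, and its Jacobian has operator norm at most $\Lambda$. The squared Frobenius norm of the Jacobian is therefore at most $\rho\Lambda^2$. In both cases also $|\Delta G|^2\le\Lambda^2\ell$. Itô's formula along the remaining Brownian increment $g$ gives

$$
E|G(g)-G(0)|^2\le2\rho\Lambda^2\tau+\tfrac12\Lambda^2\ell\tau^2 .
$$

This proves (11).

*Step 2.* The maps $f_{B^c}(a,\cdot)$ lie in a ball of radius $\Lambda L\sqrt\ell$ in a space of dimension at most $\rho$. Choose a $1$-net $\mathcal D'$ for them, so that $K=|\mathcal D||\mathcal D'|\le(C\ell)^\rho$.

For a sequence $c\in(\mathcal D\times\mathcal D')^J$, let $M_c$ be the law of the decoupled diffusion that starts at $([a],b)$ and uses the $i$-th pair of drifts on the $i$-th interval of length $\tau$. Let $M=K^{-J}\sum_cM_c$. Under $M$ the two parts are independent. The first has law $S^J([a],\cdot)$ at time one. The law of the second at time one depends only on $b$, and we call it $\nu(b,\cdot)$.

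Put $e=[a]-a$, so that $|e|\le C$, and let $\tilde a_t=a_t+(1-t)e$. Then $\tilde a_0=[a]$ and $\tilde a_1=a_1$. Let $M_0$ be the path law of $(\tilde a,b)$. The path of $a$ is a nonanticipative function of that of $\tilde a$.

Let $M'$ be the law obtained when the drifts are chosen by feedback: at each time $s=i\tau$, take the net elements nearest to $f_B(\cdot,b_s)$ and $f_{B^c}(a_s,\cdot)$. On the set of paths that select the sequence $c$, the measure $M'$ agrees with $M_c$. Hence $M'\le K^JM$.

The drifts of $M_0$ and $M'$ differ by the two vectors in (11), plus a vector of norm at most $2+(1+\Lambda)|e|$. Girsanov's theorem gives

$$
D(M_0\|M)\le J\log K+D(M_0\|M')\le J\log K+C(1+\rho\tau+\ell\tau^2)\le C\rho\,\ell^{1/3}\log\ell .
$$

Apply data processing to $([\tilde a_1],b_1)$. The factor $\frac12$ in (7) adds at most $\log2$. ∎

### 5.2. An entropy estimate uniform in time

We compare the algorithm with an observer who sees all the data and also the exact outside coordinates. Define

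$$
\mathcal G_j=\mathcal Y_j\vee\sigma(b_0,\dots,b_j),\qquad \mathcal G_j^-=\mathcal G_{j-1}\vee\sigma(b_j,y_{j,B^c}),
$$

so that $\mathcal G_j=\mathcal G_j^-\vee\sigma(y_{j,B})$. Let $\gamma$ be the standard Gaussian density in the relevant dimension. Let $p_j$ be the density of $y_{j,B}$ given $\mathcal G_j^-$, and let

$$
q_j(z)=\sum_\xi U_j^-(\xi)\,\gamma(z-h_B(\xi)),\qquad \zeta=\tfrac12\sup_a|h_B(a)-h_B([a])|^2 .
$$

In Model A we have $\zeta=0$, and in Model B we have $\zeta\le C$.

**Lemma 5.3.** *Suppose that the $Q_j$ have defect at most $\Theta$ and all their entries are at least $q_*>0$. Then, for all $s\ge0$ and $T\ge1$,*

$$
\frac1T\sum_{j=s+1}^{s+T}E\,D(p_j\|q_j)\le\Theta+\zeta+\frac{\log(1/q_*)}{T}.
$$

*Proof.* Put

$$
\Phi_j^-=E\,D\big(\operatorname{Law}([a_j]\mid\mathcal G_j^-)\,\|\,U_j^-\big),\qquad \Phi_j=E\,D\big(\operatorname{Law}([a_j]\mid\mathcal G_j)\,\|\,U_j\big).
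$$

Since $U_j^-\ge q_*$, we have $0\le\Phi_j^-\le\log(1/q_*)$.

Given $\mathcal G_j^-$, compare the law of $([a_j],y_{j,B})$ with $U_j^-(\xi)\gamma(z-h_B(\xi))$. Apply the chain rule in both orders. By convexity, the term for $y_{j,B}$ given $[a_j]$ is at most $\zeta$. Therefore

$$
E\,D(p_j\|q_j)+\Phi_j\le\Phi_j^-+\zeta .
$$

Given $\mathcal G_j$, compare the law of $([a_j],[a_{j+1}],b_{j+1})$ with $U_j(\xi)Q_{j+1}(\xi,\xi')\nu_{j+1}(b_j,db')$. By the chain rule, the Markov property, convexity and (9), the expected relative entropy is at most $\Phi_j+\Theta$.

Now discard the first variable and apply the chain rule with $b_{j+1}$ first. The noise of the outside sensors is independent of the other variables, so conditioning on it changes nothing. We obtain

$$
\Phi_{j+1}^-\le\Phi_j+\Theta .
$$

Adding the two inequalities and summing over $j$ proves the lemma. ∎

### 5.3. A reverse logarithmic Sobolev inequality

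Lemma 5.3 controls the prediction of the data. We need to control the posterior after all the data have been used.

Let $\alpha$ and $\beta$ be laws of a vector $\theta\in[-H,H]^n$, with $n\ge2$, and let $z=\theta+g$ with $g$ standard Gaussian. Write $p=\alpha*\gamma$ and $q=\beta*\gamma$ for the two densities of $z$, and $\alpha^z,\beta^z$ for the two posteriors. Set $F=\log(p/q)$ and $D=D(p\|q)$. Differentiation shows that

$$
\nabla F(z)=\alpha^z(\theta)-\beta^z(\theta)
$$

is the difference of the posterior means.

Verdú [16] expressed $D$ as an integral of the excess estimation error over the signal-to-noise ratio. This does not bound the error at one prescribed ratio. Bounds at a fixed ratio appear in empirical Bayes theory [17], with constants that depend on the dimension. We need a constant that is $o(n)$, because $|\nabla F|^2=O(n)$ holds trivially. The gain below comes from the $\sqrt n$ size of the fluctuations of the noise, as in the rounding of phase transitions by disorder [18].

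**Lemma 5.4.** *Let $Z=Z(\theta,z)$ be a sum of at most $n$ terms $Z_i$ that are independent given $\theta$. Suppose that $E[e^{\lambda Z_i}\mid\theta]\le e^{C_0\lambda^2}$ for $|\lambda|\le1/C_0$, where $C_0\ge1$. Put $A(z)=\alpha^z(Z(\cdot,z))$ and $A'(z)=\beta^z(Z(\cdot,z))$. Then*

$$
E_pA'-E_p[FA]\le C\sqrt{n\log n}\,(1+D),
$$

*where $C$ depends only on $C_0$ and $H$.*

*Proof.* By Jensen's inequality, $E_pe^{\lambda A}$ and $E_qe^{\lambda A'}$ are at most $e^{C_0n\lambda^2}$ for $|\lambda|\le1/C_0$. Taking $\lambda=1/(C_0\sqrt n)$ in (3) gives

$$
E_pA'\le C_0\sqrt n\,(D+1).
$$

Next take $\lambda=\sqrt{\log n/n}\,/C_0$ and $u=5\lambda^{-1}\log n=5C_0\sqrt{n\log n}$. Then $E_pe^{\lambda|A|}\le2n$, and so

$$
E_p(|A|-u)_+^2\le2\lambda^{-2}E_pe^{\lambda(|A|-u)}\le4\lambda^{-2}n^{-4}.
$$

The negative part of $F$ is at most $q/p$, so $E_p|F|\le D+2$. Also $|F(z)|\le2H\|z\|_1+nH^2/2$, so $\|F\|_{L^2(p)}\le Cn$. By the Cauchy–Schwarz inequality,

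$$
|E_p[FA]|\le u(D+2)+Cn\cdot2\lambda^{-1}n^{-2}\le C\sqrt{n\log n}\,(1+D).\qquad∎
$$

**Proposition 5.5.** *We have*

$$
E_p|\nabla F|^2\le C(H)\sqrt{n\log n}\,(1+D). \tag{12}
$$

*Moreover, for any family of disjoint sets $I\subset\{1,\dots,n\}$ of size $w$,*

$$
\sum_IE_p\,D\big(p(z_I\mid z_{I^c})\,\|\,q(z_I\mid z_{I^c})\big)\le C(H,w)\sqrt{n\log n}\,(1+D). \tag{13}
$$

*Proof.* For (12), take $Z=\sum_i((z_i-\theta_i)^2-1)$, which satisfies the hypothesis of Lemma 5.4 with $C_0=4$. Then $A=\Delta p/p$ and $A'=\Delta q/q$. The Gaussian tails justify integration by parts, which gives

$$
E_pA'=\int\frac pq\,\Delta q=-E_p[\nabla F\cdot\nabla\log q],\qquad E_p[FA]=\int F\Delta p=-E_p[\nabla F\cdot\nabla\log p].
$$

Thus $E_p|\nabla F|^2=E_pA'-E_p[FA]$, and Lemma 5.4 applies.

For (13), let $\omega$ be the uniform density on $[0,1]^w$, and take

$$
Z=\sum_I\Big(\frac{\omega(z_I)}{\gamma(z_I-\theta_I)}-1\Big).
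$$

Given $\theta$, the summands are independent, centered, and bounded in terms of $H$ and $w$. Hoeffding's lemma gives the hypothesis of Lemma 5.4. By Bayes' formula, $A=\sum_I(A_I-1)$ and $A'=\sum_I(A'_I-1)$, where

$$
A_I=\frac{\omega(z_I)}{p(z_I\mid z_{I^c})},\qquad A'_I=\frac{\omega(z_I)}{q(z_I\mid z_{I^c})}.
$$

Let $F_I=\log\big(p(z_I\mid z_{I^c})/q(z_I\mid z_{I^c})\big)$. The function $F-F_I$ depends only on $z_{I^c}$, and $E_p[A_I\mid z_{I^c}]=1$. Hence

$$
E_p[(A_I-1)F]=E_p[A_IF_I]-E_pF_I .
$$

Also $A'_I=A_Ie^{F_I}\ge A_I(1+F_I)$, so $E_p[A_IF_I]\le E_p[A'_I-1]$. Together these give

$$
E_pF_I\le E_p[A'_I-1]-E_p[(A_I-1)F].
$$

Sum over $I$ and apply Lemma 5.4. ∎

To use (13) we need an estimate in a fixed dimension.

**Lemma 5.6.** *Let $\alpha,\beta$ be laws on $[-H,H]^w$, let $z\sim\alpha*\gamma$, and put $D=D(\alpha*\gamma\|\beta*\gamma)$.*

1. *For continuous $\varphi$ and $\eta>0$, we have $E|\alpha^z(\varphi)-\beta^z(\varphi)|^2\le\eta+C(\varphi,\eta,H,w)\,D$.*
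2. *If both laws are supported on a fixed finite set, then $E\|\alpha^z-\beta^z\|_1^2\le CD$, where $C$ depends only on that set.*

*Proof.* (1) The set of pairs $(\alpha,\beta)$ is weakly compact. The left side is bounded, and it is weakly continuous by dominated convergence. On the compact set where it is at least $\eta$, we have $\alpha\ne\beta$, and hence $D>0$. By lower semicontinuity, $D$ is bounded below by a positive constant on that set.

(2) Distinct translates of $\gamma$ are linearly independent. So $\|\alpha-\beta\|_1^2\le C\|(\alpha-\beta)*\gamma\|_1^2\le2CD$ by (3). Bayes' formula gives

$$
\|\alpha^z-\beta^z\|_1\le2e^{2H\|z\|_1+wH^2/2}\,\|\alpha-\beta\|_1 .
$$

The exponential factor has a bounded second moment. ∎

### 5.4. Convergence of the filter

We can now state the main result. For an interval $I$ of coordinates, write $h_I=(h_k)_{k\in I}$.

**Theorem 5.7.** *Let $B$ be a block of size $\ell\ge2$, and let $s\ge0$ and $T\ge1$ be integers. Assume Asm.1, together with Asm.2 in Model A or Asm.3 in Model B. Put*

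$$
\mathcal E=\sqrt{\frac{\log\ell}{\ell}}\times
\begin{cases}
\log(2R)+(\delta+T^{-1})\,\ell\log N&\text{in Model A},\\[2pt]
(\rho\,\ell^{1/3}+\ell/T)\log\ell&\text{in Model B}.
\end{cases}
$$

*For every $d\ge\ell$ and every initial law, the filter (8) satisfies the following bounds. In (b) and (c), $I$ runs over the intervals of a fixed length $w$ contained in $B$.*

*(a) The conditional means of the sensors satisfy*

$$
\frac1{\ell T}\sum_{j=s+1}^{s+T}\sum_{k\in B}E|U_j(h_k)-\pi_j(h_k)|^2\le C\mathcal E .
$$

*(b) For every continuous $\varphi$ and every $\eta>0$,*

$$
\frac1{\ell T}\sum_{j=s+1}^{s+T}\sum_IE|U_j(\varphi\circ h_I)-\pi_j(\varphi\circ h_I)|^2\le\eta+C_{\varphi,\eta,w}\,\mathcal E .
$$

*(c) If all sensors take values in a fixed finite set $\Sigma$, then*

$$
\frac1{\ell T}\sum_{j=s+1}^{s+T}\sum_IE\|U_j\circ h_I^{-1}-\pi_j\circ h_I^{-1}\|_1^2\le C_{\Sigma,w}\,\mathcal E .
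$$

*Proof.* Let $\pi_j^*$ be the law of $a_j$ given $\mathcal G_j$. The marginal of $\pi_j$ on $B$ is $E[\pi_j^*\mid\mathcal Y_j]$, and $U_j$ is $\mathcal Y_j$-measurable. By Jensen's inequality it suffices to prove the bounds with $\pi_j^*$ in place of $\pi_j$.

Condition on $\mathcal G_j^-$. Let $\alpha$ be the conditional law of $h_B(a_j)$, and let $\beta$ be the image of $U_j^-$ under $h_B$. We are then in the setting of Section 5.3, with $n=m\ell$, $z=y_{j,B}$, $p=p_j$ and $q=q_j$. The two posteriors are the images of $\pi_j^*$ and $U_j$ under $h_B$. By (12),

$$
\frac1\ell\sum_{k\in B}E|U_j(h_k)-\pi_j^*(h_k)|^2\le C\sqrt{\frac{\log\ell}{\ell}}\,\big(1+E\,D(p_j\|q_j)\big). \tag{14}
$$

Average over $j$ and apply Lemma 5.3. In Model A use Proposition 5.1 and $q_*=N^{-\ell}/(R+1)$. In Model B use Proposition 5.2 and $q_*=\ell^{-\ell}/2$. This proves (a).

For (b) and (c), split the intervals into $w$ families of disjoint intervals. Each interval corresponds to $mw$ coordinates of $z$. Under either prior, the law of $\theta_I$ given $z$ is the Bayes update by $z_I$ of the law of $\theta_I$ given $z_{I^c}$. The Gaussian convolution of the latter law is the density of $z_I$ given $z_{I^c}$.

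Apply Lemma 5.6 conditionally on $z_{I^c}$, and then apply (13) to each family. We obtain the right side of (14) with a new constant, plus $\eta$ in case (b). Averaging over $j$ as before completes the proof. ∎

**Corollary 5.8.** *Suppose that all coordinates have the same bounded injective sensor $h$. Let $\psi$ be a continuous real function of one coordinate, for example the coordinate itself in Model A, and let $\varepsilon>0$. There is an $\ell$, independent of $d$, $s$ and $T$, such that for $d\ge\ell$ the algorithm of Section 4.3 satisfies*

$$
\frac1{dT}\sum_{j=s+1}^{s+T}\sum_{k=1}^d\Big(E|\psi(x_{j,k})-U_j(\psi(x_k))|^2-E|\psi(x_{j,k})-\pi_j(\psi(x_k))|^2\Big)\le\varepsilon
$$

*in each of the following cases.*

1. *Model A, when the $\widetilde P_j$ have TT-rank at most $r$, their accuracy in Asm.2 is $\delta\le1/(\ell\log N)$, and $T\ge\ell\log N$. One can take $\ell=O(\lambda^2\log\lambda)$ with $\lambda=2+\varepsilon^{-1}\log(2r)$. The implied constant depends on $\Gamma$, $h$ and $\psi$.*
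2. *Model B, when Asm.3 holds for every interval and $T\ge\ell$. Here $\ell$ depends on $\varepsilon,\psi,h,\rho,\Lambda$ and $L$.*

*Proof.* By orthogonality of conditional expectation, each summand equals $E|U_j(\psi(x_k))-\pi_j(\psi(x_k))|^2$. Since $h$ is continuous and injective on a compact set, $\psi=\varphi\circ h$ for some continuous $\varphi$.

In case 1, Theorem 5.7(c) with $R=r^2$ bounds the average in each block by $C\log(2r)\sqrt{\log\ell/\ell}$. In case 2, use Theorem 5.7(b) with $\eta=\varepsilon/2$ and $\mathcal E\le C\rho\,\ell^{-1/6}(\log\ell)^{3/2}$. ∎

**Remark 5.9.** Fix the grid, the sensor and $\varepsilon$ in Model A. The cost is linear in $d$ when $r$ is bounded, and it is still quasi-polynomial when $r$ grows polynomially in $d$.

**Remark 5.10.** In Model A, a sensor $h_k(x_{k-1},x_k,x_{k+1})$ can be treated by appending its value to the $k$-th coordinate. This enlarges the grid by a bounded factor, multiplies the TT-rank by at most $N^2$, and leaves $\delta$ unchanged. Theorem 5.7 then applies to the enlarged model.

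## 6. Examples and lower bounds

### 6.1. Two nonlocal examples

*Example 1.* On $\{0,1\}^d$, let $x'_k=x_1+\dots+x_k \bmod 2$, possibly followed by independent bit flips. The transition matrix has TT-rank at most two, since the partial sum is the only quantity passed between cores. Changing $x_1$ affects every coordinate in a single step. Theorem 5.7 applies with $R=4$ and $\delta=0$.

*Example 2.* On circles of length $2\pi$, take the oscillator system

$$
f_i(x)=\omega_i+\frac{\kappa_1}{d}\sum_{k=1}^d\sin(x_k-x_i)+\kappa_2\sum_{|k-i|=1}\sin(x_k-x_i),
$$

with uniformly bounded frequencies $\omega_i$. The addition formula for the sine gives block rank at most seven for every interval. Asm.3 holds with $\Lambda$ independent of $d$, for arbitrarily large $\kappa_1$ and $\kappa_2$. Corollary 5.8 applies to the sensor $c(\cos x_k,\sin x_k)$ for any $c\ne0$.

### 6.2. Sharpness of the rate

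Under Asm.2, the first term of $\mathcal E$ is optimal up to the factor $\sqrt{\log\ell}$ among estimators that use only the sensors of the block. The example constrains the rank across the boundary of $B$, and not the ranks inside $B$.

**Proposition 6.1.** *There is $c>0$ with the following property. For all large $\ell$ and all integers $1\le u\le\sqrt\ell$, there is an instance of Model A with $\Gamma=\{\pm1\}$, $h_k(x)=x$, $\delta=0$ and $R=2^u$ in which every estimator based on the sensors of $B$ has, at every time, excess mean square error at least $cu/\sqrt\ell$ per coordinate of $B$.*

*Proof.* Draw $2^k$ independent uniform words in $\{\pm1\}^\ell$. Choose one uniformly and observe it in standard Gaussian noise. Let $e(k)$ be the minimal mean square error per coordinate, averaged over the list of words.

Let $\iota$ be the log-likelihood ratio of the observation under the chosen word against a uniform input. It is a sum of $\ell$ independent identically distributed terms with finite variance and mean $I_0\in(0,\log2)$. We use two standard coding bounds [22]:

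- threshold decoding fails with average probability at most $P(\iota\le k\log2+\sqrt\ell)+e^{-\sqrt\ell}$;
- any decoder succeeds with probability at most $P(\iota>k\log2-\sqrt\ell)+e^{-\sqrt\ell}$.

Choose $\beta\in(0,\frac12)$ with binary entropy less than $\log2-I_0$, and then a large constant $K$. If $k\log2\le\ell I_0-K\sqrt\ell$, the first bound and Chebyshev's inequality give $e(k)\le\beta/2$.

Suppose instead that $K\sqrt\ell\le k\log2-\ell I_0\le(K+1)\sqrt\ell$. By the second bound, a draw from the posterior has the wrong index with probability at least $3/4$. By a union bound, the probability that another word lies within Hamming distance $\beta\ell$ of the chosen word tends to zero. The minimal mean square error is half the mean square distance between the truth and a posterior draw. Hence $e(k)\ge\beta$.

We can pass from the first range to the second in $O(\sqrt\ell/u)$ steps of size $u$. So $e(k)-e(k-u)\ge2cu/\sqrt\ell$ for some $k$. Now $e(k-u)$ is also the average error for a list of $2^k$ words when the first $u$ bits of the index are known. Fix a list for which these bits reduce the error by at least $2cu/\sqrt\ell$.

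At each time, draw a fresh index and place its word in $B$. Fill the outside coordinates with many copies of each of the $u$ bits. The transition matrix has block rank at most $2^u$, and past observations carry no information about the present state. With enough copies, the outside sensors determine the bits with probability arbitrarily close to one. The optimal filter then gains at least $cu/\sqrt\ell$ over every estimator based on $B$. ∎

### 6.3. Computational limits

In the problem of learning parity with noise (LPN) [23], one is given uniformly random sets $S_j\subset\{1,\dots,n\}$ and labels $\chi_j$. In the first case $\chi_j=e_j\prod_{k\in S_j}s_k$, where $s\in\{\pm1\}^n$ is uniform and the signs $e_j$ are independent with $P(e_j=-1)=\mu$, for a fixed $\mu\in(0,\frac12)$. In the second case the labels are independent and uniform.

The LPN assumption is that no randomized polynomial-time algorithm distinguishes the two cases with constant advantage. Encoding parities in hidden Markov models is a known source of hardness [24]. Algorithms below read their inputs to polynomially many bits.

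**Proposition 6.2.** *Assume LPN. Consider Model A with $\Gamma=\{\pm1\}$, time-dependent transition matrices of TT-rank at most two, and sensors equal to zero or the identity.*

1. *No algorithm running in time polynomial in $d$, $T$ and $1/\varepsilon$ estimates the sensor values with excess mean square error at most $\varepsilon$, averaged over all coordinates and times $1,\dots,T$. This remains true if $T$ must exceed a fixed polynomial in $d/\varepsilon$.*
2. *No algorithm running in time polynomial in $d$ and $T$ samples from a law whose expected $L^1$ distance from $\pi_T$ is at most $1/2$.*

*Proof.* Let $d=n+1$. The first $n$ coordinates hold $s$ and have zero sensors. The last coordinate holds $\chi_j$ and has the identity sensor. The transition matrix

$$
P_j(x,x')=\prod_{k\le n}1_{\{x'_k=x_k\}}\cdot\tfrac12\Big(1+(1-2\mu)\,x'_d\prod_{k\in S_j}x_k\Big)
$$

has TT-rank at most two. Given an LPN instance, we produce observations by adding Gaussian noise to the labels.

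In the first case, $\operatorname{sign}(y_{j,d})$ agrees with the parity of $s$ on $S_j$ with a fixed probability greater than $\frac12$. It agrees with the parity of any other candidate with probability exactly $\frac12$. By Hoeffding's inequality and a union bound, the first $Cn$ observations determine $s$ with probability $1-o(1)$.

Let $m_0$ be the minimal mean square error for a uniform sign in Gaussian noise. Let $m_1<m_0$ be that for a sign with law $(\mu,1-\mu)$. After $Cn$ steps, the optimal error for $\chi_j$ in the first case is at most $m_1+o(1)$. In the second case, every estimator has error at least $m_0$.

Run an algorithm as in (1) with $\varepsilon=(m_0-m_1)/(4d)$ and a sufficiently large polynomial $T$. Clip its estimates to $[-1,1]$, and accept with probability equal to one quarter of their average squared error against the labels. This distinguishes the two cases with constant advantage, which proves (1).

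For (2), take $T=Cn$ with $C$ large. In the first case a draw from $\pi_T$ contains $s$ with probability $1-o(1)$, so the sampler finds $s$ with probability at least $3/4-o(1)$. Test whether the sampled candidate fits a fraction $3/4-\mu/2$ of the labels. With high probability $s$ passes this test, while in the second case no candidate does. ∎

## 7. Conclusions

For bounded coordinatewise sensors in Gaussian noise at discrete times, the TT-rank of the propagator controls the average error of a filter whose cost is linear in the dimension. The bound holds on every sufficiently long time window. It needs no assumption on the rank of the conditional density or on the stability of the filter. For diffusions on a torus satisfying Asm.3, the rank of the drift plays the same role.

Under LPN, low rank of the propagator gives neither a polynomial-time approximation of the density nor a cost polynomial in $1/\varepsilon$ for the whole class. Two questions remain. The first is whether the rate $\ell^{-1/6}$ for diffusions can be improved and extended to unbounded sensors. The second is whether the Frobenius-norm rounding used in [1] admits a comparable guarantee for conditional means.
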